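# The Power Envelope for Tests in High Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how powerful a test for the coefficients of a high dimensional generalized linear model can be when the null hypothesis restricts only the conditional mean of the response. We derive the exact asymptotic power envelope, over all tests, against dense alternatives. The standard test, which sums products of residuals, attains it only if the regression of the linear predictor on the response is linear. For signals of fixed strength this holds for binary responses, and fails for Poisson regression with every link. A $U$-statistic that pairs the residual with a nonlinear score of the response attains the envelope, and keeps its level whichever score is used. In Poisson regression the best score can be learned without knowing the link. For the log link, $p$ isotropic covariates and a linear predictor whose variance $r^2\to\infty$ is at most a small multiple of $\log p$, the required sample size falls from order $p^{1/2}e^{r^2}/r^2$ to order $p^{1/2}e^{r^2/2}/r$. The latter order is optimal.

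**Key words:** Generalized linear model; High dimensional covariates; Inverse regression; Power envelope; Quasi-likelihood; $U$-statistics.

## 1. INTRODUCTION

Generalized linear models are the usual means of relating a binary or count response to a large group of covariates, such as the genes in a gene-set. Inference in these models can rest on the conditional mean alone, through the quasi-likelihood of Wedderburn (1974). When the number $p$ of covariates is fixed, the quasi-score is efficient for estimation under that restriction (Chamberlain, 1987). This paper asks what the best test is when $p$ diverges and may far exceed the sample size $n$.

Goeman et al. (2006) derived a quadratic score test that is locally optimal on average under a fully specified likelihood, and Goeman et al. (2011) calibrated it for generalized linear models. Zhong and Chen (2011) gave a $U$-statistic for the linear model. Chen and Guo (2014), published as Guo and Chen (2016), treated quasi-likelihood models and drew attention to the loss of power that an unbounded inverse link can cause. Later work added sparse nuisance parameters (Chen et al., 2023), higher powers of the marginal scores (He et al., 2021) and nonlinear functions of the covariates (Zhang et al., 2018; see also Lee and Zhang, 2026).

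In these tests the response enters through its residual. Rank tests (Feng et al., 2013) transform the response, but need it to be independent of the covariates under the null. The detection boundaries of Ingster et al. (2010), Arias-Castro et al. (2011) and Lin et al. (2018) also concern nulls of independence. To our knowledge two questions have remained open. Are the residual tests optimal for the hypothesis they were designed for? Can the damage done by an unbounded inverse link be avoided?

We answer both. Let $Z$ be the standardized linear predictor and $Y$ the response. Put $a=\mathrm{corr}(Y,Z)$ and $\eta=\mathrm{var}\{E(Z|Y)\}$, so that $a^2\le\eta$. The signal-to-noise ratio of the Chen–Guo test is proportional to $a^2$, and that of the best test of independence is proportional to $\eta$. We prove that the best test of the mean restriction has ratio proportional to

$$a(2\eta-a^2)^{1/2},$$

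and we construct it. Under a strong log-linear signal, $a^2$ is exponentially small while $\eta$ is of order one. The exponential loss of the existing test can then be reduced to its square root, and no further.

Two lines of work supply ideas that we use. The inverse regression $E(Z|Y)$ goes back to Li (1991), and governs single-index problems in Lin et al. (2018) and Damian et al. (2024). In instrumental variable regression, the Anderson–Rubin test can be improved by pairing the residual with the first-stage equation (Andrews et al., 2006; Andrews and Stock, 2007; Lim et al., 2024). Our statistic and our final Gaussian comparison have counterparts there, and our variance estimator has the form of that in Chao et al. (2012). In the present problem no second equation is given. We show that one can be made from the response itself, and that nothing else in the data helps.

Section 2 describes the model and the existing tests. Section 3 gives the power envelope and Section 4 a test that attains it. Nuisance covariates are treated in Section 5, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

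## 2. MODELS AND EXISTING TESTS

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, whose law may depend on $n$. In the model $E(Y|X)=g(\gamma_0+X^T\beta)$ with an unknown intercept, the hypothesis $\beta=0$ is

$$H_0:\quad E(Y|X)=\mu\ \text{ for some constant }\mu .$$

Write $\epsilon=(Y-EY)/\sigma_Y$, where $\sigma_Y^2=\mathrm{var}(Y)$. Let $\Sigma=\mathrm{cov}(X)$ have largest eigenvalue $\lambda_{\max}$, and define

$$d=\frac{\mathrm{tr}^2(\Sigma)}{\mathrm{tr}(\Sigma^2)},\qquad \delta=\frac{\lambda_{\max}}{\mathrm{tr}^{1/2}(\Sigma^2)},\qquad \nu=\frac{n}{d^{1/2}} .$$

Thus $d$ is an effective dimension, and $\delta\ge d^{-1/2}$. For $\Sigma=I_p$ we have $d=p$ and $\delta=p^{-1/2}$. For functions of the response, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product.

**Assumption 2.1.** $E(X)=0$, and there is a constant $K$ such that $\mathrm{var}(X^TAX)\le K\,\mathrm{tr}\{(A\Sigma)^2\}$ for every symmetric $A$.

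**Assumption 2.2.** $E(\epsilon^2|X)\ge 1/K$ and $E(\epsilon^4|X)\le\kappa$, where $\kappa(\delta^2+n^{-1})=O(n^{-c})$ for some $c>0$.

Assumption 2.1 holds in the factor model of Bai and Saranadasa (1996) used by Chen and Guo (2014). Their trace condition is equivalent to $\delta\to0$, and we ask for a polynomial rate. Assumption 2.2 permits heteroscedasticity and growing kurtosis. A test has *asymptotic level* $\alpha$ if its rejection probability has limit superior at most $\alpha$ along every sequence of laws satisfying $H_0$ and both assumptions.

For functions $\psi$ and $\phi$ of the response, write $\psi_i=\psi(Y_i)$, $\phi_i=\phi(Y_i)$ and

$$T_n(\psi,\phi)=\sum_{i\ne j}\psi_i\phi_jX_i^TX_j .$$

With $\mu$ known, and up to a factor $1+O(n^{-1})$, the test of Chen and Guo (2014) rejects when

$$T_n(\epsilon,\epsilon)>z_\alpha\Big\{2\sum_{i\ne j}\epsilon_i^2\epsilon_j^2(X_i^TX_j)^2\Big\}^{1/2},\tag{2.1}$$

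where $z_\alpha$ is the upper $\alpha$-quantile of $N(0,1)$. The ratio statistic of Goeman et al. (2011), with the normal critical value given to it in Section 3 of Chen and Guo (2014), has the same rejection region, because its denominator cancels against the estimated trace.

## 3. THE POWER ENVELOPE

We consider alternatives with no preferred direction, as in Goeman et al. (2006).

**Assumption 3.1.** $X\sim N(0,\Sigma)$ with $\delta=O(n^{-c})$ for some $c>0$. Given $X$, the response has a law $Q_n(\cdot|Z)$ that depends only on $Z=X^T\beta/r$, where $r^2=\beta^T\Sigma\beta$. The direction of $\beta$ is uniformly distributed, and power means power averaged over this direction.

Let $F$ be the marginal law of $Y$, and put

$$\zeta(y)=E(Z|Y=y),\qquad \eta=\|\zeta\|^2,\qquad a=\langle\zeta,\epsilon\rangle=\mathrm{corr}(Y,Z).$$

We assume $a>0$; its sign is a convention. Three families of alternatives will be studied.

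*Local alternatives $\mathscr L$.* Here $\eta\to0$, $a^2\asymp\eta$, and $\epsilon$ and $\zeta/\eta^{1/2}$ have bounded fifth absolute moments. The density $\ell(y,z)=dQ_n(\cdot|z)/dF$ exists, and

$$\iint(\ell 1_{\mathcal A}-1)^2\,dF\,d\Phi=O(\eta)$$

for a set $\mathcal A$ with $\mathrm{pr}\{(Y,Z)\notin\mathcal A\}=O(n^{-2})$.

*Fixed alternatives $\mathscr L^{\mathrm F}$.* Here $Q_n$ does not depend on $n$, and $E|Y|^5<\infty$.

*Strong log-linear alternatives $\mathscr L^{\mathrm S}$.* Here $r\to\infty$ and $r^2\le\gamma\log(1/\delta)$ for a constant $\gamma<2/7$. With $\Lambda=\exp(\gamma_0+rZ)$ and $\gamma_0$ fixed,

$$Y\ge0,\qquad E(Y|Z)=\Lambda,\qquad E(Y^4|Z)\le C(1+\Lambda^4).$$

The first family covers the case $p\ll n$. As $r\to0$ it includes logistic regression, and linear regression with errors that have a Lipschitz log-density and a finite fifth moment. The set $\mathcal A$ allows extreme values of the index to be discarded. The third family includes Poisson, negative binomial and gamma regression with the log link. Define

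$$\mathrm{SNR}^*=\frac{n\,a\,(2\eta-a^2)^{1/2}}{(2d)^{1/2}} .$$

**Theorem 1.** *Suppose Assumption 3.1 holds, the alternatives belong to $\mathscr L$, $\mathscr L^{\mathrm F}$ or $\mathscr L^{\mathrm S}$, and $\mathrm{SNR}^*\to h\in(0,\infty)$. Then the power $\Omega_n$ of any test of asymptotic level $\alpha$ satisfies*

$$\limsup_{n\to\infty}\Omega_n\le\Phi(-z_\alpha+h).$$

*This remains true if the level is required only for Gaussian covariates and for responses with marginal law $F$. Under $\mathscr L$ one may also take $\Sigma$ as known. Under $\mathscr L^{\mathrm S}$ one may also require $\mathrm{var}(Y|X)$ to be constant under the null.*

The proof explains the formula. The data carry the same information as a Gaussian observation of the kernel $\zeta(y)\zeta(y')$. Write $\zeta=a\epsilon+\zeta_0$, and let $b=\|\zeta_0\|$. In the basis $(\epsilon,\zeta_0/b)$ the kernel is

$$\begin{pmatrix}a^2&ab\\ ab&b^2\end{pmatrix}.$$

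A null law can imitate the entry $b^2$, because the covariates may affect the shape of the response distribution without affecting its mean. It cannot imitate the other three entries, whose squares sum to $a^2(2\eta-a^2)$. The test (2.1) uses only the first of them.

## 4. A NEW PROPOSAL

Under $H_0$ we have $E(\epsilon X)=0$, so $T_n(\epsilon,\phi)$ has mean zero for every $\phi$. One residual factor is enough for validity, and the other factor can be chosen for power.

Set aside $\lceil n/\log n\rceil$ observations as a pilot sample. From it compute the mean $\hat\mu$ and any score function $\hat\phi$ with $|\hat\phi|\le\log n$. Put $\hat\psi(y)=y-\hat\mu$. On the remaining observations compute $T_n=T_n(\hat\psi,\hat\phi)$ and

$$\hat\sigma_n^2=\sum_i\Big(\hat\psi_i\sum_{j\ne i}\hat\phi_jX_i^TX_j\Big)^2+\sum_{i\ne j}\hat\psi_i\hat\phi_i\hat\psi_j\hat\phi_j(X_i^TX_j)^2 .$$

The proposed test rejects $H_0$ if

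$$T_n>z_\alpha|\hat\sigma_n^2|^{1/2}\quad\text{and}\quad n^{-1}\sum_i\hat\phi_i^2\ge1/\log n.\tag{4.1}$$

The second inequality only guards against a degenerate score. The first term of $\hat\sigma_n^2$ accounts for the fact that $E\{\hat\phi(Y)X\}$ need not vanish under $H_0$.

**Theorem 2.** *The test (4.1) has asymptotic level $\alpha$ for every choice of $\hat\phi$.*

**Theorem 3.** *Assume the conditions of Theorem 1. Suppose $\|\hat\phi-\phi\|\to0$ in probability, for nonrandom functions $\phi$ with $\|\phi\|\asymp1$. Then the power of (4.1) is*

$$\Phi\Big(-z_\alpha+\frac{\nu a\langle\phi,\zeta\rangle}{(\|\phi\|^2+\langle\phi,\epsilon\rangle^2)^{1/2}}\Big)+o(1).\tag{4.2}$$

*If $\phi$ is a positive multiple of $2\zeta-a\epsilon$, this converges to $\Phi(-z_\alpha+h)$. In particular, the bound of Theorem 1 is attained when $\hat\phi$ is $(2\zeta-a\epsilon)/\eta^{1/2}$ truncated at $\pm\log n$.*

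For $\Sigma=I_p$ the power does not depend on the direction of $\beta$. The test is then asymptotically maximin over the sphere $\|\beta\|=r$.

**Corollary 1.** *Under Assumption 3.1 and any of the three families, let $\mathrm{SNR}_{\mathrm{CG}}=na^2/(2d)^{1/2}$ be bounded and $\mathrm{SNR}^*$ be bounded away from zero. Then the test (2.1) has power $\Phi(-z_\alpha+\mathrm{SNR}_{\mathrm{CG}})+o(1)$, and*

$$\mathrm{SNR}^*/\mathrm{SNR}_{\mathrm{CG}}=(2\eta/a^2-1)^{1/2}.\tag{4.3}$$

*Under $\mathscr L^{\mathrm F}$ the test (2.1) attains the envelope if and only if $E(Z|Y)$ is affine in $Y$. This always holds for binary $Y$. It never holds if $E\exp(sY^2)=\infty$ for all $s>0$, and so never for Poisson regression, whatever the link.*

The ratio (4.3) is the factor by which (2.1) inflates the sample size. For Poisson regression with the log link and a large intercept, $\eta$ is near $1$ and $a^2$ is near $r^2/(e^{r^2}-1)$, so the factor is about $5$ at $r=2$. The loss is not confined to strong signals. In linear regression with Laplace errors and $r\to0$, the factor is $3^{1/2}$.

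The best score depends on the link, but for counts it can be learned from the responses alone. Suppose $Y|Z\sim\mathrm{Poisson}\{g(Z)\}$, and let $\pi(y|\lambda)$ be the Poisson probability function.

Choose a mixing distribution $\hat G$ whose Poisson mixture $\hat F$ is closest in $\ell_1$, to within $1/n$, to the pilot frequencies. Put $\hat g=\hat G^{-1}\circ\Phi$ and

$$\hat\zeta(y)=\frac{\int z\,\pi\{y|\hat g(z)\}\,d\Phi(z)}{\int\pi\{y|\hat g(z)\}\,d\Phi(z)},$$

with $0/0=0$. Let $\hat\epsilon$ be the response standardized by the pilot mean and variance, and let $\hat a$ be the pilot average of $\hat\zeta\hat\epsilon$. Take $\hat\phi=2\hat\zeta-\hat a\hat\epsilon$. Both $\hat\zeta$ and $\hat\phi$ are truncated at $\pm\log n$.

**Corollary 2.** *Suppose Assumption 3.1 holds and $\mathrm{SNR}^*\to h\in(0,\infty)$. For every fixed, nonconstant, nondecreasing $g\ge0$ with $E\{g(Z)^5\}<\infty$, this one test attains the envelope. Its limiting power is strictly greater than that of (2.1).*

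For strong signals the score is explicit. Let $\bar L$ be the pilot average of $\log\max(Y,1)$, and take

$$\hat\phi(0)=-(2/\pi)^{1/2},\qquad\hat\phi(y)=\frac{\log y}{(2\pi)^{1/2}\bar L}\quad(y\ge1),$$

truncated at $\log n$.

**Corollary 3.** *Under Assumption 3.1 and $\mathscr L^{\mathrm S}$, let $Y|Z$ be Poisson, or negative binomial with variance proportional to the mean. At the sample size*

$$n\sim h\,(1/2+1/\pi)^{-1/2}\,d^{1/2}\,e^{r^2/2}/r ,$$

*this test has limiting power $\Phi(-z_\alpha+h)$, no test of asymptotic level $\alpha$ has more, and (2.1) has limiting power $\alpha$. The test (2.1) reaches power $\Phi(-z_\alpha+h)$ at $n\sim h(2d)^{1/2}e^{r^2}/r^2$.*

For $\Sigma=I_p$ and $r^2=\gamma'\log p$ with $\gamma'<1/7$, the two sample sizes are $p^{(1+\gamma')/2}$ and $p^{1/2+\gamma'}$, up to logarithms. The gain is polynomial in the dimension. The corollary also shows that, in this range, a stronger signal makes the problem harder for every valid test.

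## 5. TEST WITH NUISANCE PARAMETER

Suppose further covariates $X^{(1)}$ are observed, and consider

$$H_{01}:\quad E(Y|X^{(1)},X)=\mu(X^{(1)})\ \text{ for some function }\mu .$$

Under $H_{01}$ the two groups of covariates may be dependent. The pair $V=(Y,X^{(1)})$ now plays the part of the response. We take fixed alternatives satisfying Assumption 3.1 for $V$, with $X^{(1)}$ independent of $X$.

Let $R=Y-E(Y|X^{(1)})$, and assume $E|R|^5<\infty$ and $E(R^2|X^{(1)})>0$. Define

$$\zeta=E(Z|V),\qquad w=\frac{E(RZ|X^{(1)})}{E(R^2|X^{(1)})},\qquad\zeta_1=wR .$$

Define $\mathrm{SNR}^*$ as before, with $\eta=\|\zeta\|^2$ and $a=\|\zeta_1\|>0$.

**Theorem 4.** *In this setting let $n\delta=O(1)$ and $\mathrm{SNR}^*\to h\in(0,\infty)$.*

*(i) Consider the sequences of laws in $H_{01}$ that have centred Gaussian $X$ with $n\delta=O(1)$, and give $V$ the same law as the alternative. A test with asymptotic level $\alpha$ along all of them has $\limsup\Omega_n\le\Phi(-z_\alpha+h)$.*

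*(ii) Let $\hat\psi$ and $\hat\phi$ be functions of $V$ obtained from the pilot sample, which after normalization satisfy the moment condition (A.1) of the Appendix. Reject when $T_n(\hat\psi,\hat\phi)>z_\alpha|\hat\sigma_n^2|^{1/2}$. The size tends to $\alpha$ along every null sequence satisfying Assumption 2.1, $n\delta=O(1)$ and*

$$\|E(\hat\psi|X^{(1)},X)\|=o_p(\|\hat\psi\|).\tag{5.1}$$

*If under the alternative $\hat\psi\to\zeta_1$ and $\hat\phi\to2\zeta-\zeta_1$ in $L^2$, in probability, then the power tends to $\Phi(-z_\alpha+h)$.*

Truncating $w$ and $2\zeta-\zeta_1$ at $\pm\log n$ gives functions that meet the conditions of (ii) over the class in (i), so the bound is sharp. In practice $\hat\psi=\hat w(X^{(1)})\{Y-\hat\mu(X^{(1)})\}$. If $\hat w$ is bounded and $\|\hat\psi\|$ stays away from zero, (5.1) asks only that $\hat\mu$ be consistent in mean square. The condition $n\delta=O(1)$ holds at the detection boundary when the eigenvalues of $\Sigma$ are bounded above and away from zero.

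## 6. DISCUSSION

The efficiency of the residual test is decided by the linearity of $E(Z|Y)$, and boundedness of the inverse link is not the criterion. This does not contradict classical theory, which guards against the least favourable response distribution. Against a given response distribution, a test with the same validity can do much better.

The remaining exponential factor in Corollary 3 is the price of testing the mean rather than independence. For a null of independence, Lemmas A.1 and A.2 show that $T_n(\zeta,\zeta)$ has signal-to-noise ratio $n\eta/(2d)^{1/2}$, and the proof of Theorem 1 with $f=0$ shows that this is optimal. A sample size of order $d^{1/2}$ then suffices throughout $\mathscr L^{\mathrm S}$.

The results have three main limits. The covariates are centred, as in Chen and Guo (2014), and are Gaussian under the alternatives. The bounds under $\mathscr L^{\mathrm F}$ and $\mathscr L^{\mathrm S}$ use the fact that $\Sigma$ is unknown, since the least favourable null adds a rank-one term to it. Finally, we make no claim about the envelope for $\gamma\ge2/7$.

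## APPENDIX

We prove Theorems 2 and 3 first, since their lemmas are used for Theorem 1. Write $t=\mathrm{tr}(\Sigma^2)$, $m_\psi=E(\psi X)$ and $\Sigma_\psi=E(\psi^2XX^T)$. The constant $C$ may change from line to line. For $\|\psi\|=\|\phi\|=1$, the moment condition is that, for all $u$,

$$E(\psi^4+\phi^4)\le\kappa,\quad E\{(\psi^4+\phi^4)(u^TX)^4\}\le\kappa(u^T\Sigma u)^2,\quad\kappa(\delta^2+n^{-1})\to0.\tag{A.1}$$

**Lemma A.1.** *Suppose Assumption 2.1 and (A.1) hold, and either*

*(a) $m_\psi=0$ and $\Sigma_\psi\succeq\Sigma/C$, or*

*(b) $n\kappa^{1/2}(m_\psi^T\Sigma m_\psi+m_\phi^T\Sigma m_\phi)=o(t)$.*

*Put $\rho=\langle\psi,\phi\rangle$ and $\sigma_n^2=n^2t(1+\rho^2)+n^3m_\phi^T\Sigma_\psi m_\phi$. Then*

$$\{T_n(\psi,\phi)-n(n-1)m_\psi^Tm_\phi\}/\sigma_n\to N(0,1)$$

*in distribution, and $\hat\sigma_n^2/\sigma_n^2\to1$ in probability. The second term of $\hat\sigma_n^2$ equals $n^2t\{\rho^2+o_p(1)\}$. In case (b), $\sigma_n^2\sim n^2t(1+\rho^2)$.*

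*Proof.* For symmetric $M$ with $\|M\|_F=1$, Assumption 2.1 gives

$$|\mathrm{tr}\{M(\Sigma_\psi-\Sigma)\}|=|\mathrm{cov}(\psi^2,X^TMX)|\le C\kappa^{1/2}\lambda_{\max}=o(t^{1/2}).$$

So $\|\Sigma_\psi-\Sigma\|_F=o(t^{1/2})$. The same holds for $\Sigma_\phi-\Sigma$ and for $E(\psi\phi XX^T)-\rho\Sigma$. Also $\|m_\psi\|^2,\|m_\phi\|^2\le\lambda_{\max}=o(t^{1/2})$.

Let $A=\psi X$ and $B=\phi X$. Stack $m=(m_\psi,m_\phi)$ and $\Xi=(A,B)-m$, and let $\Gamma=\mathrm{cov}(\Xi)$. Then

$$\Big\|\Gamma-\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\otimes\Sigma\Big\|_F=o(t^{1/2}).$$

Let $\Sigma_2=I_2\otimes\Sigma$, and let $J$ exchange the two halves of a vector. By (A.1) and Minkowski's inequality,

$$E(\Xi^TG\Xi)^2\le C\kappa\,\mathrm{tr}^2(G\Sigma_2)\qquad\text{for all }G\succeq0,\tag{A.2}$$

and likewise for $A$ and $B$ with $\Sigma$ in place of $\Sigma_2$.

Let $G$ be any of $J\Gamma J$, $\Sigma_2$ and $\mathrm{diag}(0,\Sigma_\psi)$. Then $\|G\|_F^2=O(t)$ and $\|G\|_{op}^2=o(t)$, and $n^3m^TGm=O(\sigma_n^2)$ in both cases (a) and (b). For a sum $S$ of at most $n$ copies of $\Xi$,

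$$\mathrm{var}(S^TGS)\le Cn\kappa t^2+2n^2\mathrm{tr}\{(G\Gamma)^2\}=o(n^2t^2),$$

$$\mathrm{var}(nm^TGS)\le n^3\|G\|_{op}\|\Gamma\|_{op}\,m^TGm=o(t\sigma_n^2).$$

Since $\sigma_n^2\ge n^2t$, the vector $x=(n-1)m+S$ satisfies

$$E(x^TGx)=O(\sigma_n^2/n),\qquad\mathrm{var}(x^TGx)=o(\sigma_n^4/n^2).\tag{A.3}$$

The centred statistic is the martingale $\sum_i\Xi_i^TJx_i$, where $x_i=(n-1)m+\sum_{j<i}\Xi_j$. Its variance is

$$n(n-1)^2m^TJ\Gamma Jm+\tfrac12n(n-1)\mathrm{tr}\{(J\Gamma)^2\}\sim\sigma_n^2 .$$

By (A.3) with $G=J\Gamma J$, the sum of the conditional variances is $\sigma_n^2\{1+o_p(1)\}$. By (A.2) and (A.3) with $G=\Sigma_2$, the sum of the fourth moments is $O(\kappa\sigma_n^4/n)=o(\sigma_n^4)$. These are the two conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

For the variance estimator put $q_i=\sum_{j\ne i}B_j$. Its first term is $\sum_iq_i^T\Sigma_\psi q_i+\sum_iN_i$, where $N_i=q_i^T(A_iA_i^T-\Sigma_\psi)q_i$. By (A.3), the first sum is $n^2t+n^3m_\phi^T\Sigma_\psi m_\phi+o_p(\sigma_n^2)$, and $EN_i^2\le C\kappa\sigma_n^4/n^2$.

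Each $N_i$ has mean zero given the other observations. Let $N_1'$ be $N_1$ with $B_2$ deleted from $q_1$, and define $N_2'$ symmetrically. Then $E(N_1N_2)=E\{(N_1-N_1')(N_2-N_2')\}$. With $q=\sum_{j>2}B_j$, this is at most

$$C\,E\{(A_1^TB_2)^2(A_1^Tq)^2+(A_1^TB_2)^4\}\le C(\kappa t\sigma_n^2/n+\kappa^2t^2).$$

Hence $E(\sum_iN_i)^2=o(\sigma_n^4)$.

The second term of $\hat\sigma_n^2$ is $n(n-1)$ times a $U$-statistic with mean $\rho^2t+o(t)$. By (A.2), its kernel has second moment $O(\kappa^2t^2)$ and its projection has second moment $O(\kappa t^2)$. Its variance is therefore $o(t^2)$. $\square$

**Lemma A.2.** *Under Assumption 3.1 let $\|\psi\|=\|\phi\|=1$ and $\kappa=E\{(\psi^4+\phi^4)(1+Z^4)\}$. Suppose that $\nu\langle\psi,\zeta\rangle\langle\phi,\zeta\rangle=O(1)$, $\kappa(\delta^2+n^{-1})\to0$ and $\kappa^{1/2}\nu\delta(\langle\psi,\zeta\rangle^2+\langle\phi,\zeta\rangle^2)\to0$. Then, for directions of $\beta$ with probability tending to one, case (b) of Lemma A.1 applies, and*

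$$n(n-1)m_\psi^Tm_\phi/(nt^{1/2})=\nu\langle\psi,\zeta\rangle\langle\phi,\zeta\rangle+o(1).$$

*Proof.* Let $v=\Sigma\beta/r$. Then $X-Zv$ is Gaussian and independent of $(Y,Z)$. This gives (A.1) with $C\kappa$, and $m_\psi=\langle\psi,\zeta\rangle v$. Generate the direction of $\beta$ from $N(0,I)$. Chebyshev's inequality and $\delta\to0$ give

$$\|v\|^2=\frac{\beta^T\Sigma^2\beta}{\beta^T\Sigma\beta}=(t/d)^{1/2}\{1+o_p(1)\}.$$

Both claims follow, using $v^T\Sigma v\le\lambda_{\max}\|v\|^2$. $\square$

Under $\mathscr L^{\mathrm S}$, lognormal moments give

$$\sigma_Y\asymp e^{r^2},\qquad a=\frac{rE(Y)}{\sigma_Y}\asymp re^{-r^2/2},\qquad E\{\epsilon^4(1+Z^4)\}=O(r^4e^{4r^2}).\tag{A.4}$$

Moreover $\eta\asymp1$. Indeed, the event $Y>e^{\gamma_0+r}/2$ has conditional probability bounded below for $Z\ge1$, by the Paley–Zygmund inequality, and at most $2e^{-r}$ for $Z\le0$. So its indicator has covariance with $Z$ bounded below. Thus $\mathrm{SNR}^*\asymp1$ means $\nu\asymp e^{r^2/2}/r$. Under the other two families it means $\nu\eta\asymp1$.

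**Proof of Theorem 2**

Condition on the pilot sample, and write $n$ for the size of the remaining sample. If $\|\hat\phi\|<1/\log n$, the second inequality in (4.1) has probability at most $1/\log n$, by Markov's inequality.

Otherwise $\hat\phi/\|\hat\phi\|$ is bounded by $\log^2n$. Since $\hat\mu-\mu=o_p(\sigma_Y)$, the normalized pair satisfies (A.1) with $C(\kappa+\log^8n)$ in place of $\kappa$. Also $E(\hat\psi X)=0$, and $E(\hat\psi^2|X)\ge\sigma_Y^2/K$. Case (a) of Lemma A.1 applies. $\square$

**Proof of Theorem 3**

Condition on the pilot sample and apply Lemma A.2 to the normalized pair. Under $\mathscr L$ and $\mathscr L^{\mathrm F}$ its conditions hold, because $\kappa=O(\log^4n)$ and $\nu\eta\asymp1$. Under $\mathscr L^{\mathrm S}$ they follow from (A.4), $n\ge\nu/\delta$ and $\gamma<2/7$. The second inequality in (4.1) holds with probability tending to one.

Since $E\zeta=0$, we have $\langle\hat\psi,\zeta\rangle=a\sigma_Y$. Replacing $\hat\phi$ by $\phi$ changes the standardized mean by $o_p(\nu a\eta^{1/2})+o_p(1)=o_p(1)$. This gives (4.2).

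For $\phi=2\zeta-a\epsilon$ we have $\langle\phi,\zeta\rangle=2\eta-a^2$ and $\|\phi\|^2+\langle\phi,\epsilon\rangle^2=2(2\eta-a^2)$, so the shift in (4.2) is $\mathrm{SNR}^*$. Finally, $\phi^2/\eta$ is uniformly integrable in each family, so truncation changes $\phi/\eta^{1/2}$ by $o(1)$ in $L^2$. $\square$

**Proof of Theorem 1**

The proof uses four lemmas. We may take $\Sigma$ diagonal and nonsingular. Let $\Omega=\Sigma/\mathrm{tr}(\Sigma)=\mathrm{diag}(\omega_k)$ and $s_j=\sum_k\omega_k^j$. Then

$$s_2=1/d,\quad n\omega_{\max}=\nu\delta,\quad n^js_j\le\nu^j\delta^{j-2}\ \ (j\ge2),\quad n/d\le\nu\delta,\quad n\ge\nu/\delta.\tag{A.5}$$

Let $\mathbb W$ be an $n\times p$ standard normal matrix and let $\theta\sim N(0,\Omega)$ be independent of it. Under Assumption 3.1 the whitened covariates are the rows of $\mathbb W$, and the vector of indices is $\mathbb W\theta/\|\theta\|$.

We use the inequalities of Laurent and Massart (2000, Lemma 1). For independent standard normal $g_k$, the sum $\sum\omega_k(g_k^2-1)$ exceeds $2(s_2x)^{1/2}+2\omega_{\max}x$ with probability at most $e^{-x}$. It lies below $-2(s_2x)^{1/2}$ with probability at most $e^{-x}$.

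The first lemma turns the regression around.

**Lemma A.3.** *Let $\nu$ be bounded away from zero and $\nu^5\delta\to0$. Let $\mathbb Z\sim N(0,I_n)$ be independent of $(\mathbb W,\theta)$. Then the total variation distance between the laws of $(\mathbb W,\mathbb W\theta/\|\theta\|)$ and $(\mathbb Z\theta^T+\mathbb W,\mathbb Z)$ tends to zero.*

*Proof.* We compare both laws with that of $(\mathbb W,\mathbb W\theta)$. In each case it suffices to show that the likelihood ratio tends to one in probability under one of the two laws.

*Step 1.* Write $\theta=\Omega^{1/2}(x+x_\perp)$, where $x+x_\perp$ is standard normal and $x$ is its projection on the $n$-dimensional row space of $\mathbb W\Omega^{1/2}$. Condition on $(\mathbb W,x_\perp)$, and put $\varrho(x)=\|\theta\|$. It suffices to compare the laws of $x$ and $x/\varrho(x)$.

On the ball $\|x\|^2\le2n$, both $|x^T\nabla\varrho|$ and $|\varrho(x)-\varrho(0)|$ are at most $(2n\omega_{\max})^{1/2}\to0$. Also $\varrho(0)\to1$ in probability. So, with probability tending to one, the map $x\mapsto x/\varrho(x)$ is increasing along each ray. It is then injective on the ball, with Jacobian $\varrho^{-n}\{1+o(1)\}$. The log likelihood ratio at the image point is

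$$\tfrac12\|x\|^2(\varrho^{-2}-1)+n\log\varrho+o(1).$$

Since $\varrho^2=1+O_p(d^{-1/2})$ and $\|x\|^2=n+O_p(n^{1/2})$, this is $O_p\{(n/d)^{1/2}\}+o(1)=o_p(1)$.

*Step 2.* At a point $(W,z)$, put $G=W\Omega W^T$ and $N=\|z\|^2$. Under the law of $(\mathbb W,\mathbb W\theta)$, we have $z|W\sim N(0,G)$. Under the law of $(\mathbb Z\theta^T+\mathbb W,\mathbb Z)$, the columns $W_k$ are independent $N(0,I+\omega_kzz^T)$ given $z$. Twice the log likelihood ratio is

$$-\log\det G-z^TG^{-1}z+N+\sum_k\Big\{\log(1+\omega_kN)-\frac{\omega_k(z^TW_k)^2}{1+\omega_kN}\Big\}.\tag{A.6}$$

We evaluate this under the second law. Rotate so that $z$ lies along the first axis. The first row of $W$ then has entries $(1+\omega_kN)^{1/2}g_k$, and all other entries are standard normal. Let $\Delta=\sum\omega_k(g_k^2-1)=O_p(d^{-1/2})$. By (A.5) and $N=n+O_p(n^{1/2})$, the sum in (A.6) is

$$N-\nu^2/2-N(1+\Delta)+o_p(1),$$

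and $G_{11}=1+\Delta+ns_2+o_p(n^{-1})$.

Write the lower block of $G$ as $I+E$. The Laurent–Massart inequalities and a $1/4$-net give

$$\|E\|_{op}=O_p\{(ns_2)^{1/2}+n\omega_{\max}\}=O_p\{(\nu\delta)^{1/2}\}.$$

Next, $\mathrm{tr}(E)=O_p\{(n/d)^{1/2}\}$. The variable $\|E\|_F^2$ has mean $n(n-1)s_2$ and variance $O(n^2s_2^2+n^3s_4)=o(1)$. Since $\nu^2(\nu\delta)^{1/2}\to0$, a second order expansion gives $\log\det(I+E)=-\nu^2/2+o_p(1)$.

Given the first row, the off-diagonal block $b$ of $G$ has independent centred normal entries with variance $s_2\{1+O_p(\nu\delta)\}$. Therefore

$$b^T(I+E)^{-1}b=ns_2[1+O_p\{(\nu\delta)^{1/2}\}]=ns_2+o_p(n^{-1}).$$

The Schur complement of $I+E$ in $G$ is thus $1+\Delta+o_p(n^{-1})$. Hence $z^TG^{-1}z=N(1-\Delta)+o_p(1)$ and $\log\det G=-\nu^2/2+o_p(1)$. The terms of (A.6) cancel, leaving $o_p(1)$. $\square$

The second lemma shows that only the conditional mean of the latent variable matters. For a function $f$ of the response, let $\mathbf f=(f(Y_i))_{i\le n}$. Let $\mathsf R_f$ be the law of $(\mathbf f\theta^T+\mathbb W,\mathbb Y)$, where $\mathbb Y=(Y_i)_{i\le n}$ is a sample from $F$ independent of $(\theta,\mathbb W)$.

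**Lemma A.4.** *Let $(Y_i,Z_i)$ be independent copies of a pair with $Y\sim F$ and $Z\sim N(0,\tau^2)$, $\tau\ge1$, independent of $(\theta,\mathbb W)$. Put $f=E(Z|Y)$. Suppose $\|f\|=O(1)$, $\nu$ is bounded away from zero and $\tau^4\nu^3\delta\to0$. Then the total variation distance between the law of $(\mathbb Z\theta^T+\mathbb W,\mathbb Y)$ and $\mathsf R_f$ tends to zero.*

*Proof.* Put $\xi=\mathbb Z-\mathbf f$ and $x=\mathbf f^T\xi$. For a constant $L\ge1$ let

$$\mathcal G=\{\|\mathbf f\|^2\le Ln,\ \ \|\xi\|^2\le Ln\tau^2,\ \ |x|\le L\tau^2n^{1/2}\}.$$

Then $\mathrm{pr}(\mathcal G^c)\le C/L$. Let $\tilde L$ be the density, relative to $\mathsf R_f$, of the part of the first law that comes from $\mathcal G$. Its mean is $\mathrm{pr}(\mathcal G)$. It suffices to show that $\limsup E\tilde L^2\le1$ for each $L$.

Let $\mathbb Z'$ be a copy of $\mathbb Z$, conditionally independent given $\mathbb Y$, and mark its associated quantities with primes. Put

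$$D=\mathbb Z\mathbb Z^T-\mathbf f\mathbf f^T,\qquad C_k=I+\omega_k\mathbf f\mathbf f^T,\qquad A_k=\omega_kC_k^{-1/2}DC_k^{-1/2}.$$

On $\mathcal G$ we have $\|D\|_F=O(n\tau^2)$, $\|C_k^{-1}-I\|_{op}=O(n\omega_k)$ and $\max_k\|A_k\|_F\to0$. Gaussian integration, column by column, gives

$$E\tilde L^2=E\Big\{1_{\mathcal G\cap\mathcal G'}\prod_k\det(I-A_kA_k')^{-1/2}\Big\}.$$

The logarithm of the product is $\tfrac12s_2\mathrm{tr}(DD')+O(\tau^4n^3s_3+\tau^8n^4s_4)$, and the remainder is $o(1)$ by (A.5). With $y=\xi^T\xi'$,

$$\mathrm{tr}(DD')=2xx'+y^2+2y(\|\mathbf f\|^2+x+x').$$

Put $\tilde y=y/(\tau^2n^{1/2})$. On $\mathcal G\cap\mathcal G'$ we have $|\tilde y|\le Ln^{1/2}$, and the logarithm is at most

$$o(1)+\tau^4ns_2\,\tilde y^2+C\tau^2n^{3/2}s_2\,|\tilde y| .$$

Both coefficients tend to zero by (A.5). Unconditionally, $y$ is a sum of $n$ independent centred variables with sub-exponential norm $O(\tau^2)$. Bernstein's inequality gives $\mathrm{pr}(|\tilde y|>s)\le2\exp(-c_Ls^2)$ for $s\le Ln^{1/2}$. The claim follows. $\square$

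The third lemma replaces the previous two for local alternatives. Its proof uses the second moment device of Janson (1995). Let $P_\emptyset$ be the law of the sample when $Y\sim F$ is independent of $X\sim N(0,\Sigma)$.

**Lemma A.5.** *Under Assumption 3.1, suppose the conditions of $\mathscr L$ on $\zeta$ and $\ell$ hold, and $\nu\eta\to2^{1/2}s>0$. Let $L_\zeta$ be the likelihood ratio to $P_\emptyset$, averaged over $\beta$. Then under $P_\emptyset$,*

$$\log L_\zeta=\frac{T_n(\zeta,\zeta)}{2\,\mathrm{tr}(\Sigma)}-\frac{s^2}{2}+o_p(1),$$

*and the two laws are mutually contiguous.*

*Proof.* Define $\tilde L$ with $\ell1_{\mathcal A}$ in place of $\ell$. Then $E|L_\zeta-\tilde L|=O(n^{-1})$. Let $\rho=\theta^T\theta'/(\|\theta\|\|\theta'\|)$, where $\theta'$ is an independent copy of $\theta$. Expanding $\ell1_{\mathcal A}$ in Hermite polynomials of $z$ gives

$$E\tilde L^2=E\Big(\sum_{k\ge0}\lambda_k^2\rho^k\Big)^n,\qquad\lambda_0^2\le1,\quad\sum_{k\ge1}\lambda_k^2=O(\eta).$$

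Here $\lambda_1=\|E(Z1_{\mathcal A}|Y)\|=\eta^{1/2}+O(n^{-1/2})$, so $\lambda_1^2\sim\eta$. The inner sum is nonnegative, and therefore

$$E\tilde L^2\le E\exp(n\lambda_1^2\rho+Cn\eta\rho^2).$$

We have $d^{1/2}\rho\to N(0,1)$ and $n\eta\asymp d^{1/2}$. For uniform integrability it suffices to bound $E\exp(Cd^{1/2}|\rho|)$ for every $C$. The event $\min(\|\theta\|^2,\|\theta'\|^2)<1/2$ has probability at most $2e^{-d/16}$. Off that event $|\rho|\le2|\theta^T\theta'|$, and

$$E\exp(x\theta^T\theta')=\prod_k(1-x^2\omega_k^2)^{-1/2}$$

is bounded for $x=O(d^{1/2})$. Hence $\limsup E\tilde L^2\le e^{s^2}$.

By Lemmas A.1 and A.2, $U=T_n(\zeta,\zeta)/\{2\,\mathrm{tr}(\Sigma)\}$ tends to $N(0,s^2)$ under $P_\emptyset$ and to $N(s^2,s^2)$ under the alternative. So for bounded continuous $H$,

$$\limsup E\{\tilde L-H(U)\}^2\le\int\{e^{x-s^2/2}-H(x)\}^2\,dN(0,s^2)(x).$$

Take $H(x)=\min(e^{x-s^2/2},M)$ and let $M\to\infty$. This gives the expansion. The limit of $L_\zeta$ is positive with mean one, which gives contiguity. $\square$

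The last lemma supplies the least favourable score. Recall that $\zeta_0=\zeta-a\epsilon$.

**Lemma A.6.** *Under $\mathscr L$ or $\mathscr L^{\mathrm F}$, for each $\varepsilon>0$ there are functions $f$ orthogonal to $1$ and $Y$ with $\|f-\zeta_0\|\le\varepsilon\eta^{1/2}$ and $\sup|f|=O(\eta^{1/2})$. Under $\mathscr L^{\mathrm S}$ there are functions $f$ orthogonal to $1$, $Y$ and $Y^2$ with $\|f-\zeta_0\|=o(a)$ and $\sup|f|\le\exp\{r^2/2+o(r^2)\}$.*

*Proof.* In the first two cases, truncate $\zeta_0/\eta^{1/2}$ and $\epsilon$ at $\pm M$. From the first subtract the combination of $1$ and the second that restores orthogonality to $1$ and $\epsilon$. By the fifth moment bounds, this linear system tends to the identity and its right side to zero as $M\to\infty$, uniformly in $n$. Multiply the result by $\eta^{1/2}$.

Under $\mathscr L^{\mathrm S}$ put $\tilde Y=Y/\sigma_Y$, so that $E\tilde Y\to0$ and $E\tilde Y^2\to1$. Let $B=\exp(r^2+r^{3/2})$ and $B'=\exp(r^2+2r^{3/2})$. For $0\le s\le2$ we have $E\tilde Y^{2+s}\le C\exp\{(s+s^2/2)r^2\}$. Taking $s=r^{-1/2}$ gives

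$$E(\tilde Y^21_{\tilde Y>B})\le Ce^{-r/2}.$$

For $Z>2r+2r^{1/2}+1$ and large $r$, we have $\Lambda/2>\sigma_YB'$. Also $E(Y^21_{Y>\Lambda/2}|Z)\ge3\Lambda^2/4$. Hence

$$q:=E(\tilde Y^21_{\tilde Y>B'})\ge C^{-1}\{1-\Phi(2r^{1/2}+1)\}\ge e^{-3r}$$

for large $r$. Define

$$b_0=1,\qquad b_1=\tilde Y1_{\tilde Y\le B},\qquad b_2=(B/q)1_{\tilde Y>B'}.$$

Then $\|b_1-\epsilon\|\to0$ and $\|b_2\|^2\le B^2/(qB'^2)\to0$. The matrix of inner products of $(1,\tilde Y,\tilde Y^2/B)$ with $(b_0,b_1,b_2)$ is

$$\begin{pmatrix}1&0&0\\0&1&0\\0&O(1)&1\end{pmatrix}+o(1).$$

Let $\zeta'$ be $\zeta$ truncated at $\pm r^2$. Jensen's inequality gives $\|\zeta'-\zeta\|=o(a)$. The inner products of $\zeta'$ with $(1,\tilde Y,\tilde Y^2/B)$ are therefore $(0,a,0)+o(a)$.

So $f=\zeta'-\sum c_jb_j$ has the required orthogonality for coefficients $c_0=o(a)$, $c_1=a+o(a)$ and $c_2=O(a)$. It follows that $\|f-\zeta_0\|=o(a)$ and $\sup|f|\le r^2+CaB/q$. $\square$

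We now prove the theorem. Take $f$ from Lemma A.6 and put

$$\mathcal D^2=\|\zeta\|^4+\|f\|^4-2\langle\zeta,f\rangle^2=\tfrac12\{\|\zeta-f\|^2\|\zeta+f\|^2+\langle\zeta-f,\zeta+f\rangle^2\}.\tag{A.7}$$

At $f=\zeta_0$ this equals $a^2(2\eta-a^2)$. Along a subsequence, $\nu\mathcal D/2^{1/2}\to h_f$. Under $\mathscr L^{\mathrm S}$ we have $h_f=h$, and in the other cases $h_f\to h$ as $\varepsilon\to0$.

If a log likelihood ratio tends to $N(-h_f^2/2,h_f^2)$ under the null, the Neyman–Pearson lemma bounds the limiting power by $\Phi(-z_\alpha+h_f)$. It therefore suffices to find a mixture of admissible null laws with this property, up to errors that vanish in total variation.

*Fixed and strong alternatives.* Let $M=\max(1,\sup|f|)$ and $\tau=(2\pi)^{1/2}M$. In both families $(\nu+\tau)^7\delta=O(n^{-c'})$ for some $c'>0$. This is where $\gamma<2/7$ is used.

Given $\theta$, define a law as follows. Draw $S\sim N(0,1)$. Draw $Y$ with density

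$$1+f(y)\,\mathrm{sign}(S)/(2M)$$

relative to $F$. Put $X=\Sigma^{1/2}(\tau S\theta+W)$, where $W\sim N(0,I_p)$ is independent of $(S,Y)$. Then $Y\sim F$, $X$ is Gaussian, and $E(\tau S|Y)=f(Y)$.

Every function orthogonal to $f$ has constant conditional mean given $X$. So $H_0$ holds, and under $\mathscr L^{\mathrm S}$ the conditional variance is constant too. The conditional density of $Y$ relative to $F$ lies in $[1/2,3/2]$. If $\|\theta\|^2\le2$, an event whose probability tends to one, the new covariance has $\delta$-value at most $(1+2\tau^2)\delta$. With (A.4) and (A.5), this verifies Assumption 2.2 uniformly over such $\theta$. The test thus has asymptotic level $\alpha$ under the mixture over $\theta$.

After whitening by $\Sigma$, Lemma A.4 shows that this mixture is within $o(1)$ of $\mathsf R_f$. By Lemmas A.3 and A.4, the alternative is within $o(1)$ of $\mathsf R_\zeta$. It remains to compare these two laws.

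By (A.7), both $\|\zeta\pm f\|$ are at least of order $1/\nu$. The fourth moments of $\zeta\pm f$ are $O(\tau^4)$, so their standardized fourth moments are $O(\tau^4\nu^4)=o(n)$. Chebyshev's inequality and the sample version of (A.7) then show that $D=\boldsymbol\zeta\boldsymbol\zeta^T-\mathbf f\mathbf f^T$ satisfies $s_2\|D\|_F^2\to2h_f^2$ in probability.

Given $\mathbb Y$, whiten column $k$ by $C_k=I+\omega_k\mathbf f\mathbf f^T$. Its law is $N(0,I)$ under $\mathsf R_f$, and $N(0,I+\omega_kC_k^{-1/2}DC_k^{-1/2})$ under $\mathsf R_\zeta$. Let $x_j$ run over the eigenvalues of all these perturbations. Then $\max|x_j|=O_p(\delta)$, and $\sum x_j^2\to2h_f^2$ because $n\omega_{\max}\to0$. Under $\mathsf R_f$ the log likelihood ratio is

$$\frac12\sum_j\Big\{\frac{x_j}{1+x_j}g_j^2-\log(1+x_j)\Big\}\to N(-h_f^2/2,\,h_f^2),$$

where the $g_j$ are independent standard normal.

*Local alternatives.* Pass to a subsequence on which $\nu\eta$, $\nu\|f\|^2$ and $\nu\langle\zeta,f\rangle$ converge. If the second limit is zero, replace $f$ by $0$, which leaves $h_f$ unchanged.

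As the null take the model of Assumption 3.1 with $\ell(y,z)=1+(\pi/2)^{1/2}f(y)\,\mathrm{sign}(z)$. For large $n$ this lies in $[1/2,3/2]$. The model satisfies $H_0$ and Assumptions 2.1 and 2.2, has covariance $\Sigma$, and has $E(Z|Y)=f$. Lemma A.5 applies to it (trivially if $f=0$) and to the alternative. By contiguity, under the null mixture

$$\log\frac{L_\zeta}{L_f}=\frac{T_n(\zeta-f,\zeta+f)}{2\,\mathrm{tr}(\Sigma)}-\frac{\nu^2}{4}(\|\zeta\|^4-\|f\|^4)+o_p(1).$$

Since $\|\zeta\pm f\|\ge a$, the normalized functions have bounded fifth moments, and Lemma A.2 applies. The first term is asymptotically normal with mean $\nu^2(\langle\zeta,f\rangle^2-\|f\|^4)/2$ and variance $\nu^2\mathcal D^2/2$. By (A.7) the limit is $N(-h_f^2/2,h_f^2)$. $\square$

**Proof of Corollary 1**

Apply Lemmas A.1 and A.2 with $\psi=\phi=\epsilon$. Their conditions hold as in Theorem 3, because $\nu a^2$ is bounded. This gives the power and (4.3).

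We have $\eta=a^2$ if and only if $\zeta=a\epsilon$, which is automatic for binary $Y$. By Jensen's inequality $E\exp(\zeta^2/4)\le E\exp(Z^2/4)<\infty$. So $\zeta=a\epsilon$ with $a>0$ forces $E\exp(sY^2)<\infty$ for some $s>0$. A mixed Poisson variable with positive mean has $\mathrm{pr}(Y=y)\ge c\lambda^y/y!$ for some $c,\lambda>0$, which excludes this. $\square$

**Proof of Corollary 2**

Here $a>0$, because $g$ is nondecreasing and nonconstant. Let $F_0$ denote the pilot frequencies and $n_0$ the pilot size. Since $EY^4<\infty$,

$$\sum_y(1+y)|F_0(y)-F(y)|=O_p\Big\{n_0^{-1/2}\sum_y(1+y)F(y)^{1/2}\Big\}=O_p(n_0^{-1/2}).\tag{A.8}$$

Hence $\|\hat F-F\|_1=O_p(n_0^{-1/2})$.

The generating function of $\hat F$ at $1-s$ is the Laplace transform of $\hat G$ at $s$. So $\hat G$ converges weakly, in probability, to the law of $g(Z)$. Its quantiles converge at continuity points, and dominated convergence gives $\hat\zeta(y)\to\zeta(y)$ for each $y$.

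By Jensen's inequality $\sum\hat F(y)\hat\zeta^4(y)\le3$. Therefore

$$\sum_{y>y_0}F(y)\hat\zeta^2(y)\le\Big\{3\sum_{y>y_0}\hat F(y)\Big\}^{1/2}+\|\hat F-F\|_1\log^2n .$$

Thus $\|\hat\zeta-\zeta\|\to0$ in probability, and $\hat a\to a$ by (A.8). Apply Theorem 3 and Corollary 1. $\square$

**Proof of Corollary 3**

In both models $\sigma_Y^2\sim E\Lambda^2$, so $a\sim re^{-r^2/2}$. Given $Z<0$, $\mathrm{pr}(Y=0)\to1$. Given $Z>0$, $r^{-1}\log Y\to Z$ in probability. Markov's inequality shows that $r^{-1}\log\max(Y,1)$ has bounded fourth moment. Hence $\bar L/r\to(2\pi)^{-1/2}$, and $\hat\phi(Y)$ converges in $L^2$ to

$$\zeta_\infty=Z1_{Z>0}-(2/\pi)^{1/2}1_{Z\le0}.$$

The difference $Z-\zeta_\infty$ has mean zero and is supported on $\{Z\le0\}$. This event differs from $\{Y=0\}$ by a set of probability $o(1)$. So $E(Z-\zeta_\infty|Y)\to0$ in $L^2$. It follows that $\|\hat\phi-\zeta\|\to0$ in probability, and that $\eta\to E\zeta_\infty^2=1/2+1/\pi$.

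Since $a\to0$, we have $\mathrm{SNR}^*\sim\nu a\eta^{1/2}$ and $\|\hat\phi-(\zeta-a\epsilon/2)\|\to0$. Apply Theorems 1 and 3 and Corollary 1. $\square$

**Proof of Theorem 4**

(i) Put $\zeta_0=\zeta-\zeta_1$. Then $E\zeta_0=0$ and $E(R\zeta_0|X^{(1)})=0$, and (A.7) at $f=\zeta_0$ equals $a^2(2\eta-a^2)$.

Let $f_M$ be $\zeta_0$ truncated at $\pm M$, and put $c_M=E(Rf_M|X^{(1)})/E(|R|\,|X^{(1)})$. Then $c_M\to0$ almost surely as $M\to\infty$. Let $f$ be the centred version of

$$\{f_M-c_M\,\mathrm{sign}(R)\}1_{|c_M|\le1}.$$

This function is bounded, satisfies $E(Rf|X^{(1)})=0$, and tends to $\zeta_0$ in $L^2$.

Repeat the argument for fixed alternatives with $V$ in place of $Y$. The constructed law has $E(R|X^{(1)},S)=0$, and so satisfies $H_{01}$. Since $\tau$ is a constant, $n\delta$ remains bounded.

(ii) Normalize $\hat\psi$ and $\hat\phi$, and condition on the pilot sample. Under the null,

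$$\|m_\psi\|\le\lambda_{\max}^{1/2}\|E(\psi|X^{(1)},X)\|,\qquad\|m_\phi\|\le\lambda_{\max}^{1/2}.$$

Case (b) of Lemma A.1 holds, because $n\kappa^{1/2}\delta^2\to0$. By (5.1) the standardized mean is $o_p(n\delta)=o_p(1)$, so the size tends to $\alpha$.

Under the alternative apply Lemma A.2. With $\psi=\zeta_1/a$ and $\phi=2\zeta-\zeta_1$, the inner products are those computed in the proof of Theorem 3. $\square$
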